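\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\T}{\mathrm{T}}

\title{The Optimal Sample Complexity of Random Projections for $l_\alpha$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
{\em Stable random projections} estimate an $l_\alpha$ distance, $0<\alpha\le2$, from $k$
linear measurements. Li (2008) proved explicit exponential tail bounds for the
{\em optimal quantile} estimator. We determine the best possible exponent, for every
$\alpha$ and every relative error $\epsilon$, when both the estimator and the distribution
of the projections may be chosen freely.

The exponent is a Chernoff information, and it is strictly larger than that of any
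quantile. A {\em likelihood interval} estimator attains it, and selecting and counting
suffice to approach it. As the dimension grows, no matrix with independent columns of
exchangeable entries does better, even if the decoder sees the matrix. For $\alpha\le1$
our upper and lower bounds on the failure probability are equal for every $k$.

We also treat {\em arbitrary} linear sketches. For failure probability $\delta$ and every
$\alpha$, they need at least $(1-o(1))\epsilon^{-2}\log(1/\delta)$ measurements. As
$\alpha\to0$ the constant in our bound tends to $2$, which is sharp, whereas the constant
obtainable from Gaussian inputs tends to zero.
\end{abstract}

\section{Introduction}

Random projections replace each high-dimensional data point by $k$ numbers, from which
distances are later estimated. Memory and query time are both proportional to $k$. The
order $k=\Theta(\epsilon^{-2}\log(1/\delta))$ is well understood. This paper is about the
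constant.

\subsection{Pairwise Distances and Linear Sketches}

Let $u\in\mathbb{R}^D$ be the difference of two data points. Their $l_\alpha$ distance is
\[
d=d(u)=\sum_{i=1}^D|u_i|^\alpha,\qquad 0<\alpha\le2 .
\]
A {\em linear sketch} consists of a random seed $\omega$, a matrix
$\bR=\bR(\omega)\in\mathbb{R}^{D\times k}$, and a measurable decoder
$\hat d(\bR^\T u,\omega)$. The decoder knows $\bR$, and its running time is unrestricted.
For $0<\epsilon<1$, the {\em failure probability} of the sketch is
\[
\sup_{u\in\mathbb{R}^D}\Prb\big(|\hat d-d(u)|>\epsilon\, d(u)\big).
\]

\subsection{Stable Random Projections}

Write $S(\alpha,t)$ for the law with characteristic function $\exp(-t|\xi|^\alpha)$, and
$p_t$ for its density. Indyk's method \cite{Indyk} fills $\bR$ with i.i.d.\ $S(\alpha,1)$
entries. The coordinates $x_1,\dots,x_k$ of $\bR^\T u$ are then i.i.d.\ $S(\alpha,d)$.

Two questions arise. How well can $d$ be recovered from these samples? And would a
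different random matrix have been better?

\section{The Estimation Problem}

Let $f$ be the density of $W=\alpha\log|X|$, where $X\sim S(\alpha,1)$. The variables
$w_j=\alpha\log|x_j|$ have density $f(w-\theta)$ with $\theta=\log d$. Put
\[
h=\log\frac{1+\epsilon}{1-\epsilon},\qquad
H_\lambda(v)=\int p_1^{1-\lambda}p_{e^v}^{\lambda},\qquad
O_k(v)=\int\min\big\{p_1^{\otimes k},\,p_{e^v}^{\otimes k}\big\},
\]
and define the Chernoff information and the Fisher information
\begin{equation}\label{eq:C}
C=C_\alpha(\epsilon)=-\log\min_{0\le\lambda\le1}H_\lambda(h),\qquad
I_\alpha=\int\frac{(f')^2}{f}.
\end{equation}
By Chernoff's theorem \cite{Chernoff},
\begin{equation}\label{eq:chernoff}
O_k(h)\le e^{-kC},\qquad \lim_{k\to\infty}\tfrac1k\log O_k(h)=-C .
\end{equation}
The usual second-order expansion gives $C_\alpha(\epsilon)\sim I_\alpha\epsilon^2/2$ as
$\epsilon\to0$.

\subsection{Previous Estimators}

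Tail bounds in this area are written as $\exp(-k\epsilon^2/G)$, so that the sample size is
proportional to $G$. Explicit bounds of this kind are known for the {\em geometric mean}
\cite{LiSODA} and for all {\em quantile} estimators \cite[Lemmas 3 and 4]{Li}. The
{\em fractional power} estimator \cite{LiHastie} has small variance, but in general no
exponential tails. Maximum likelihood has the optimal asymptotic variance
$d^2/(kI_\alpha)$; see \cite{LHC} for $\alpha=1$. Asymptotic variance, however, does not
determine the failure probability at a fixed $\epsilon$.

\subsection{The Issue of Optimality}

Statistical lower bounds \cite{Sievers,KK} assume that the samples are stable. They say
nothing about other matrices, such as the sparse ones of \cite{LiSparse}, or about
decoders that inspect $\bR$.

For general linear sketches, Ganguly and Woodruff \cite{GW} proved
$k=\Omega(\epsilon^{-2}\log(1/\delta))$ for $1\le\alpha<2$, using Gaussian inputs of
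unknown scale. On those inputs the arithmetic mean of the squares of orthonormal
measurements achieves $G\to\alpha^2$ as $\epsilon\to0$. That argument therefore cannot
certify a constant larger than $\alpha^2$.

\subsection{Our Results}

\begin{enumerate}
\item The exponent $C_\alpha(\epsilon)$ is attained for all $\alpha$ and $\epsilon$, with
an explicit bound for every $k$ (Theorem \ref{thm:upper}). It can be approached with $O(k)$
comparisons and a single fractional power (Theorem \ref{thm:fast}).
\item No matrix with i.i.d.\ entries, from any distribution, has a better exponent. The
same holds for independent columns with exchangeable entries. For $\alpha\le1$ we obtain
the exact minimax failure probability as $D\to\infty$ (Theorem \ref{thm:exch}).
\item For arbitrary linear sketches the constant $G$ is at least $1$ for every $\alpha$.
Its optimal value tends to $2$ as $\alpha\to0$ (Theorem \ref{thm:all}).
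\end{enumerate}

The lower bounds are the main contribution. The estimators build on classical work on
location parameters, which is credited in Section \ref{sec:related}. Table \ref{tab}
compares the constants.

\begin{table}
\caption{The constant $G$ in $k\approx G\epsilon^{-2}\log(1/\delta)$, for small
$\epsilon$ and $\delta$.}\label{tab}
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
 & $\alpha\to0$ & $\alpha=1$ & $\alpha=2$\\
\hline
Geometric mean \cite{LiSODA} & 3.29 & 4.93 & 9.87\\
Optimal quantile \cite{Li} & 3.09 & 4.93 & 6.13\\
Optimum over all i.i.d.\ matrices and decoders & 2 & 4 & 4\\
\hline
All linear sketches: bound from Gaussian inputs & 0 & 1 & 4\\
All linear sketches: bound of Theorem \ref{thm:all} & 2 & 1.12 & 4\\
\hline
\end{tabular}
\end{table}

\section{The Likelihood Interval Estimator}

Estimating $d$ within a factor $1\pm\epsilon$ amounts to placing $\theta$ in an interval
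of length $h$. Let $\Lambda(s)=\sum_{j=1}^k\log f(w_j-s)$. We choose the interval so that
the best likelihoods on its two sides are balanced:
\begin{equation}\label{eq:li}
\hat a=\inf\Big\{a:\ \sup_{s\le a}\Lambda(s)\ge\sup_{s\ge a+h}\Lambda(s)\Big\},\qquad
\hat d_{li}=(1+\epsilon)e^{\hat a}.
\end{equation}
If all $x_j$ vanish we output $0$. For $d>0$, we have $|\hat d_{li}-d|\le\epsilon d$
exactly when $\theta\in[\hat a,\hat a+h]$.

\subsection{Tail Bounds}

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $0<\epsilon<1$ and $A_k=8+8(4+k+4kC)/\alpha$. Then
\[
\Prb\big(|\hat d_{li}-d|>\epsilon d\big)\le
\begin{cases}
O_k(h)\le e^{-kC}, & 0<\alpha\le1\text{ or }\alpha=2,\\
A_k\,e^{-kC}, & 1<\alpha<2 .
\end{cases}
\]
\textbf{Proof:} See Appendix \ref{app:upper}. $\Box$
\end{theorem}

By the union bound, all distances among $n$ points are recovered within $1\pm\epsilon$,
with probability at least $1-\delta$, once
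\begin{equation}\label{eq:JL}
k\ \ge\ \frac{2\log n-\log\delta}{C_\alpha(\epsilon)} .
\end{equation}
For $1<\alpha<2$ the right side must be multiplied by a factor that tends to $1$ as
$n^2/\delta\to\infty$.

The exponent $C$ strictly exceeds the exponent
$\epsilon^2/\max\{G_{R,q},G_{L,q}\}$ of \cite[Lemma 4]{Li}, for every $\alpha$, $\epsilon$
and $q$. To see this, let $x_q$ be the $q$-quantile of $|S(\alpha,1)|$. Let $q_\pm$ be the
probability of $\{|x|\le x_q\}$ under $p_{1/(1\pm\epsilon)}$, so that $q_-<q<q_+$. The
exponent in \cite{Li} is the smaller of the two Bernoulli divergences
$\mathrm{KL}(q\|q_\pm)$. This is at most the Chernoff information between
Bernoulli$(q_+)$ and Bernoulli$(q_-)$. The latter is strictly below $C$, because a
continuous nonconstant likelihood ratio is not a function of $1\{|x|\le x_q\}$.

For $\alpha=1$ the density $f$ is even, so $\lambda=1/2$ is optimal in (\ref{eq:C}).
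Gauss's integral for the arithmetic-geometric mean gives
\[
C_1(\epsilon)=\log\frac{\mathrm{AGM}(1,\sqrt{1-\epsilon^2})}{\sqrt{1-\epsilon^2}}
\ \ge\ -\frac14\log(1-\epsilon^2)\ \ge\ \frac{\epsilon^2}{4}.
\]
Thus $k\ge4\epsilon^{-2}\log(1/\delta)$ Cauchy projections suffice for one $l_1$ distance,
for all $\epsilon$ and $\delta$. At $\epsilon=1/2$ we get $G\approx3.41$, against $7.66$
in \cite{Li}. Part of this gain comes from centering: an optimally rescaled median would
give $4.25$.

\subsection{Computational Efficiency}

The attraction of a quantile is that it needs one selection and one fractional power. This
feature can be kept. For $\alpha=2$ there is nothing to do, since $\hat d_{li}$ is a
multiple of $\sum_jx_j^2$.

By a {\em counting estimator} we mean the following procedure. Select a median $\tilde x$
of all or some of the $|x_j|$. Count the ratios $|x_j|/\tilde x$ in a fixed finite set of
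bins. Output $\tilde x^\alpha$ times a function of the counts.

\begin{theorem}\label{thm:fast}
Let $0<\alpha<2$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1)$ and $\eta>0$, some counting estimator fails with
probability at most $(A_k+2)e^{-k(C-\eta)}$. Its bins do not depend on $k$.
\item[(b)] For every $G>2/I_\alpha$, some counting estimator fails with probability at
most $4\exp(-k\epsilon^2/G)$ for all $\epsilon\le\epsilon_0(\alpha,G)$. Its bins depend on
neither $k$ nor $\epsilon$.
\end{enumerate}
\textbf{Proof:} See Appendix \ref{app:fast}. $\Box$
\end{theorem}

In (a), the final step uses a number of arithmetic operations and table look-ups that
depends only on $\alpha,\epsilon,\eta$. In (b), it is one evaluation of a fixed univariate
function.

\section{Lower Bounds}

We now let the matrix vary. Throughout this section $k$ and $\epsilon$ are fixed while
$D\to\infty$.

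\subsection{Projections with Arbitrary Distributions}

\begin{theorem}\label{thm:exch}
Let $0<\alpha\le2$. For each $D$ in an unbounded set, take a linear sketch whose $k$
columns are independent and each have exchangeable entries. The law of a column may depend
on its index and on $D$, and no moments are assumed. Then the failure probabilities
$\delta_D$ satisfy
\[
\liminf_{D\to\infty}\delta_D\ \ge\ O_k(h).
\]
\textbf{Proof:} See Appendix \ref{app:exch}. $\Box$
\end{theorem}

Combining Theorems \ref{thm:upper} and \ref{thm:exch} with (\ref{eq:chernoff}) settles the
problem for this class.

\begin{corollary}
Let $k^*(\epsilon,\delta)$ be the least $k$ for which sketches as in Theorem
\ref{thm:exch}, with failure probability at most $\delta$, exist for arbitrarily large $D$.
For every $\alpha$ and $\epsilon$,
\[
k^*(\epsilon,\delta)=(1+o(1))\,\frac{\log(1/\delta)}{C_\alpha(\epsilon)}
\qquad(\delta\to0).
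\]
If $\alpha\le1$ or $\alpha=2$, then $k^*(\epsilon,\delta)=\min\{k:O_k(h)\le\delta\}$ for
every $\delta\in(0,1)$.
\end{corollary}

The proof separates each column into its bulk and its rare large entries. By independence,
the large entries of different columns lie in different rows, and on stable inputs they
produce $k$ independent stable variables. The bulk is masked by planting a few spikes in
the input, whose effect on $d$ is negligible.

\subsection{Arbitrary Linear Sketches}

Write $\beta=\alpha/2$ and define
\begin{equation}\label{eq:J}
J_\alpha=
\begin{cases}
1+\dfrac{\beta^{1-\beta}}{\Gamma(1-\beta)}\Big(\dfrac54+\log\dfrac1\beta\Big),
 & 0<\alpha\le1,\\[2ex]
2/\alpha^2, & 1<\alpha\le2 .
\end{cases}
\end{equation}
We have $J_\alpha\le2$ for all $\alpha$ (Appendix \ref{app:harnack}), and $J_\alpha\to1$
as $\alpha\to0$. The next lemma limits how fast any $k$ linear measurements of a stable
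vector can respond to its scale. The constants do not depend on the matrix.

\begin{lemma}\label{lem:harnack}
There is a constant $K=K(\alpha)$ with the following property. Let $\bR$ be any fixed
$D\times k$ matrix, and let $P_t$ be the law of $\bR^\T u$ when $u$ has i.i.d.\
$S(\alpha,t)$ entries. For all $t>0$, $v\in\mathbb{R}$ and Borel sets $F$ with $P_t(F)>0$,
\[
\sqrt{-\log P_{te^v}(F)}\ \le\
e^{K|v|}\Big(\sqrt{-\log P_t(F)}+|v|\sqrt{kJ_\alpha/2}\Big).
\]
\textbf{Proof:} See Appendix \ref{app:harnack}. $\Box$
\end{lemma}

\begin{theorem}\label{thm:all}
Suppose that linear sketches with $k$ columns and failure probability at most
$\delta\in(0,1)$ exist for arbitrarily large $D$. Then
\[
\sqrt{\log(1/\delta)}\ \le\ e^{Kh/2}\Big(\sqrt{\log2}+h\sqrt{kJ_\alpha/8}\Big).
\]
In particular, for fixed $\alpha$ and $\epsilon,\delta\to0$,
\[
k\ \ge\ \Big(\frac{2}{J_\alpha}-o(1)\Big)\frac{\log(1/\delta)}{\epsilon^2}.
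\]
\textbf{Proof:} See Appendix \ref{app:all}. $\Box$
\end{theorem}

So the best constant over all linear sketches lies between $2/J_\alpha$ and $2/I_\alpha$.
The Cram\'er-Rao inequality gives $1/I_\alpha\le\Var(W)=\pi^2(2+\alpha^2)/12$. Hence the
ratio $J_\alpha/I_\alpha$ of the two ends is at most $\pi^2/2$, uniformly in $\alpha$.

As $\alpha\to0$, $W$ converges in law to a Gumbel variable (see \cite{LiSODA}), whose
Fisher information is $1$. Fisher information is lower semicontinuous under weak
convergence, so $\liminf I_\alpha\ge1$. Since $I_\alpha\le J_\alpha\to1$, both ends tend
to $2$. For $\alpha>1$, Theorem \ref{thm:all} only recovers the Gaussian constant
$\alpha^2$.

\section{Related Work}\label{sec:related}

The closest work is \cite{Li}, whose sample complexity bound is improved by (\ref{eq:JL}).
Likelihood estimation from quantized stable projections was studied in \cite{LiBits}. The
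order of the space complexity in bits was determined in \cite{KNW}; we count real
measurements instead. For $\alpha=2$, the constant $4$ and the best failure probability
of Johnson-Lindenstrauss maps are in \cite{BGK,Skorski}, and we claim nothing new there.

Estimating a location by testing between the two ends of an interval goes back to Huber
\cite{Huber}. Sievers \cite{Sievers} identified the Chernoff information as the benchmark
for equivariant estimators. Kester and Kallenberg \cite{KK} studied its attainment by
M-estimators. General optimal constructions appear in \cite{PS,GLPV}. For log-concave $f$,
Theorem \ref{thm:upper} is this classical argument, made applicable by a theorem of Simon
\cite{Simon}. For $1<\alpha<2$ we use the convolution property of stable laws in place of
log-concavity. Theorem \ref{thm:fast}(b) is a version of the standard one-step
construction.

Inputs with i.i.d.\ stable entries were used for lower bounds on subspace embeddings in
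\cite{LWY}. Optimal constants for a class of cardinality sketches were studied through
Fisher information in \cite{PW}. Appendix \ref{app:exch} borrows the splitting inequality
of Brezis and Lieb \cite{BL}. Appendix \ref{app:harnack} uses determinantal sampling
\cite{Lyons}. For $k=1$, its Lemma \ref{lem:universal} reduces to the latent-variable
description of normalized random measures in \cite{JLP}. We have not seen the matrix
version, or Theorem \ref{thm:exch}, or Theorem \ref{thm:all} for $\alpha\le1$, elsewhere.

\section{Conclusion}

Among matrices with independent columns of exchangeable entries, stable random projections
are optimal, and one distance costs $(1+o(1))\log(1/\delta)/C_\alpha(\epsilon)$
measurements. This cost can be approached by selecting and counting. Arbitrary linear
sketches can improve the leading constant by at most a factor $\pi^2/2$, and that factor
tends to $1$ as $\alpha\to0$.

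Some questions remain. We have not proved that $2/I_\alpha$ is optimal among all linear
sketches for a fixed $\alpha\in(0,2)$. Our lower bounds concern a single distance, so they
do not show that the union bound in (\ref{eq:JL}) is tight. They also do not say how large
$D$ must be.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use standard facts about $X\sim S(\alpha,1)$ \cite{Zolotarev}. In law,
$X=\sqrt{2S}\,N$, where $N$ is standard normal and $S>0$ is independent of $N$, with
$\E e^{-qS}=e^{-q^{\beta}}$ and $\beta=\alpha/2$. Hence $p_1$ is positive and decreasing
in $|x|$. It is smooth, and for $\alpha<2$ it is asymptotic to a multiple of
$|x|^{-1-\alpha}$. For $|r|<\min\{1,\alpha\}$,
\begin{equation}\label{eq:mom}
\E|X|^r=\frac{\Gamma(1-r/\alpha)}{\Gamma(1-r)\cos(\pi r/2)} .
\end{equation}

The function $\Lambda$ is continuous and tends to $-\infty$ at $\pm\infty$. So the suprema
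in (\ref{eq:li}) are attained, and the set there is a right half-line. If $\theta<\hat a$,
then $\theta$ is outside this set. If $\theta>\hat a+h$, then $\theta-h$ is inside it.
Thus failure implies
\begin{equation}\label{eq:fail}
\sup_{v\ge h}\Lambda(\theta+v)>\Lambda(\theta)\qquad\text{or}\qquad
\sup_{v\ge h}\Lambda(\theta-v)\ge\Lambda(\theta).
\end{equation}

Simon \cite{Simon} proved that $\log S$ has a log-concave density when $\beta\le1/2$. The
density of $\log|N|$ is log-concave too, and convolution preserves this property. So
$\Lambda$ is concave if $\alpha\le1$ or $\alpha=2$. In that case (\ref{eq:fail}) implies
$\Lambda(\theta+h)>\Lambda(\theta)$ or $\Lambda(\theta-h)\ge\Lambda(\theta)$. Put
$P=p_1^{\otimes k}$ and $Q=p_{e^h}^{\otimes k}$. By scaling, the probabilities of these
two events add up to $\int_{Q>P}P+\int_{P\ge Q}Q=O_k(h)$.

For $1<\alpha<2$, apply the following lemma with $y=0$.

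\begin{lemma}\label{lem:sup}
For $0<\alpha\le2$ and $y\ge0$,
\[
\Prb\Big(\sup_{|v|\ge h}\Lambda(\theta+v)\ge\Lambda(\theta)-y\Big)\le A_k\,e^{y-kC}.
\]
\end{lemma}

\noindent\textbf{Proof:}
Since $t^{1/\alpha}p_t(x)=p_1(t^{-1/\alpha}x)$ is nondecreasing in $t$, we have
$\Lambda(s+r)\ge\Lambda(s)-kr/\alpha$ for $r\ge0$. Let $v_i=h+i\alpha/k$ for $i\ge0$.
Round the maximizing point upwards to the nearest point of the form $\theta\pm v_i$. The
event then implies $\Lambda(\theta\pm v_i)\ge\Lambda(\theta)-y-1$ for some $i$ and some
sign.

Apply Markov's inequality to the likelihood ratio, with exponent $\lambda$ for the plus
sign and $1-\lambda$ for the minus sign. As $e^\lambda+e^{1-\lambda}<4$, the probability
is at most
\begin{equation}\label{eq:grid}
4e^y\sum_{i\ge0}\ \min_{0\le\lambda\le1}H_\lambda(v_i)^k .
\end{equation}

We bound the terms in two ways. For $v\ge h$, choose $s\ge0$ with $(e^v+s)/(1+s)=e^h$.
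Adding an independent $S(\alpha,s)$ variable and rescaling maps $(p_1,p_{e^v})$ to
$(p_1,p_{e^h})$. By data processing, $H_\lambda(v)\le H_\lambda(h)$. So every term of the
sum is at most $e^{-kC}$.

Next, the Cauchy-Schwarz inequality and (\ref{eq:mom}) give
\[
H_{1/2}(v)^2\le e^{-v/4}\,\E e^{W/4}\,\E e^{-W/4}
=e^{-v/4}\,\frac{\pi/4}{\sin(\pi/4)}\,\frac{\tan(\pi\alpha/8)}{\pi\alpha/8}
\le\sqrt2\,e^{-v/4}.
\]
With $V=8C+2$, this yields $H_{1/2}(v)\le e^{-C-(v-V)/8}$. At most $1+kV/\alpha$ of the
$v_i$ lie below $V$. The others contribute at most
$e^{-kC}/(1-e^{-\alpha/8})\le(1+8/\alpha)e^{-kC}$ to the sum. Therefore (\ref{eq:grid}) is
at most $4(2+(8+kV)/\alpha)e^{y-kC}=A_ke^{y-kC}$. $\Box$

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

Write $\tilde\theta=\alpha\log\tilde x$. Binning $w_j-\tilde\theta$ is the same as binning
$|x_j|/\tilde x$, so no logarithm has to be computed.

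\paragraph{Part (a).}
Let $\tilde x$ be the median of all the $|x_j|$. Then
$\Prb(|\tilde\theta-\theta|>T)\le2\,(4\Prb(|W|>T))^{k/2}$. Fix $T$ so that this is at most
$2e^{-kC}$.

The density $f(w)$ is asymptotic to multiples of $e^{w/\alpha}$ at $-\infty$ and of
$e^{-w}$ at $+\infty$. So $g(s,w)=\log f(w-s)-\log f(w)$ extends continuously to the
compact set $[-T,T]\times[-\infty,\infty]$. Choose $\tilde g$, constant on the cells of a
finite grid, with $|\tilde g-g|\le\eta/2$. Set
\[
\tilde\Lambda(\tilde\theta+s)=\sum_{j=1}^k\tilde g(s,w_j-\tilde\theta)\quad\text{for }|s|\le T,
\]
and $\tilde\Lambda=-\infty$ elsewhere. Use $\tilde\Lambda$ in place of $\Lambda$ in
(\ref{eq:li}). Then $\hat a-\tilde\theta$ is determined by the bin counts and lies in a
fixed finite set, so its exponential can be tabulated.

On its window, $\tilde\Lambda$ is within $k\eta/2$ of $\Lambda-\Lambda(\tilde\theta)$.
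Failure implies (\ref{eq:fail}) for $\tilde\Lambda$. If $\theta$ is in the window, this
implies the event of Lemma \ref{lem:sup} with $y=k\eta$, and (a) follows.

\paragraph{Part (b).}
Fix $\eta\in(0,1)$ with $2(1/I_\alpha+\eta)/(1-\eta)<G$. For a step function $\psi$ with
finitely many steps, $m(s)=\E\psi(W+s)$ is continuously differentiable and
$m'(0)=-\int\psi f'$. Take $\psi$ close to $-f'/f$ in $L^2(f)$, so that $m'(0)$ and
$\Var\,\psi(W)$ are both close to $I_\alpha$. By continuity there are $r,m_0,s_0>0$ with
$s_0^2/m_0^2\le1/I_\alpha+\eta$ such that
\[
m'(s)\ge m_0,\qquad \Var\,\psi(W+s)\le s_0^2\qquad\text{for }|s|\le2r .
\]

Let $\tilde x$ be the median of the first $\lceil\eta k\rceil$ values $|x_j|$. By
Hoeffding's inequality, $\Prb(|\tilde\theta-\theta|>r)\le2e^{-ck}$ with $c>0$ independent
of $\epsilon$. Let $\bar\psi$ be the average of $\psi(w_j-\tilde\theta)$ over the other
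$k'$ samples. Clip it to $m([-2r,2r])$ and output $\tilde x^\alpha\exp(m^{-1}(\bar\psi))$.

Condition on $\tilde\theta$, with $|\tilde\theta-\theta|\le r$. Failure requires
$|\bar\psi-m(\theta-\tilde\theta)|\ge m_0\log(1+\epsilon)$, and clipping only reduces this
deviation. By Bernstein's inequality, its probability is at most
\[
2\exp\Big(-\frac{k'm_0^2\log^2(1+\epsilon)}{2s_0^2+O(\epsilon)}\Big).
\]
The claim is trivial unless $k\ge G/\epsilon^2$. For small $\epsilon$ we may thus assume
that $k'/k$ is arbitrarily close to $1-\eta$. Both error terms are then at most
$2\exp(-k\epsilon^2/G)$. $\Box$

\section{Proof of Theorem \ref{thm:exch}}\label{app:exch}

We begin with a reduction to testing that holds for all linear sketches. Here $\TV$ is the
total variation distance.

\begin{lemma}\label{lem:test}
Suppose that $u^{(t)}\in\mathbb{R}^D$ are random inputs, independent of $\omega$, and that
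$d(u^{(t)})/\sigma_D\to t$ in probability for each $t>0$, where the $\sigma_D$ are
deterministic. Let $P_t^\omega$ be the law of $\bR^\T u^{(t)}$ given $\omega$. For $v>h$,
$m\ge1$ and $t_i=e^{iv}$,
\[
\liminf_D\delta_D\ \ge\ \frac1{m+1}\sum_{i=0}^{m-1}\liminf_D\
\E\big[1-\TV(P^\omega_{t_i},P^\omega_{t_{i+1}})\big].
\]
\end{lemma}

\noindent\textbf{Proof:}
Choose $a_i$ with $(1+\epsilon)t_i<a_i<(1-\epsilon)t_{i+1}$. Under $t_i$, the events
$\{\hat d>a_i\sigma_D\}$ and $\{\hat d\le a_{i-1}\sigma_D\}$ are disjoint. Each implies
failure, outside an event of probability $o(1)$. Summing over $i=0,\dots,m$ gives
\[
(m+1)\delta_D+o(1)\ge\sum_{i=0}^{m-1}
\Big[\Prb_{t_i}(\hat d>a_i\sigma_D)+\Prb_{t_{i+1}}(\hat d\le a_i\sigma_D)\Big].
\]
Given $\omega$, the $i$th bracket is at least
$1-\TV(P^\omega_{t_i},P^\omega_{t_{i+1}})$. $\Box$

\medskip
Inputs with i.i.d.\ $S(\alpha,t)$ entries satisfy the hypothesis. For $\alpha=2$, take
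$\sigma_D=2D$. For $\alpha<2$ we have $\Prb(|u_i|^\alpha>y)\sim\kappa_\alpha t/y$, and the
weak law of large numbers with truncation applies with $\sigma_D=\kappa_\alpha D\log D$.

When $\alpha=2$, the law $P_t^\omega$ of such a sketch is the image of $p_t^{\otimes k}$
under a linear map that does not depend on $t$. So $1-\TV\ge O_k(v)$, and we let
$m\to\infty$ and $v\downarrow h$. From now on $\alpha<2$.

\paragraph{Step 1: Normalization.}
Let $n=\lfloor D/2\rfloor$. Restrict to inputs $(u_1,-u_1,\dots,u_n,-u_n)$, padded with a
zero if necessary. The effective matrix has entries $r_{2i-1,j}-r_{2i,j}$. Its columns are
independent, and each is invariant in law under permutations and sign changes.

Replace any zero column by independent random signs; this can only increase total
variation distances. Then rescale the columns, which leaves these distances unchanged. We
obtain rows $b_1,\dots,b_n\in\mathbb{R}^k$ with $\frac1n\sum_i|b_{ij}|^\alpha=1$ for
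every $j$. The columns keep their independence and invariance. In particular
$\E|b_{ij}|^\alpha=1$.

Let $\mu_n$ be the empirical measure of the rows. It lies in the weakly compact set of
probability measures $\mu$ on $\mathbb{R}^k$ with $\int|y_j|^\alpha\mu(dy)\le1$ for all
$j$. Pass to a subsequence along which $\delta_D$ tends to its lower limit and $\mu_n$
converges in law. By Skorokhod's theorem we may assume that $\mu_n\to\mu$ almost surely.

The random measure $\mu$ is almost surely invariant under each coordinate reflection
$\pi_j$. Indeed, let $\varphi$ be bounded and continuous. Given everything except the
signs in column $j$, the integral $\int(\varphi-\varphi\circ\pi_j)\,d\mu_n$ is an average
of $n$ independent, bounded, centered variables. It therefore tends to $0$ in probability.

\paragraph{Step 2: The escaping mass lies on the axes.}
Put $c_j=1-\int|y_j|^\alpha\mu(dy)\ge0$. We claim that, in probability and uniformly for
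$|\xi|\le1$,
\begin{equation}\label{eq:psi}
\psi_n(\xi):=\int|y\cdot\xi|^\alpha\mu_n(dy)\ \longrightarrow\
\psi(\xi):=\int|y\cdot\xi|^\alpha\mu(dy)+\sum_jc_j|\xi_j|^\alpha .
\end{equation}
With $\Phi_\xi(y)=|y\cdot\xi|^\alpha-\sum_j|y_j\xi_j|^\alpha$, the claim says that
$\int\Phi_\xi\,d\mu_n\to\int\Phi_\xi\,d\mu$.

For every $\eta>0$ there is $K_\eta$ such that
$\big||a+a'|^\alpha-|a|^\alpha\big|\le\eta|a|^\alpha+K_\eta|a'|^\alpha$ for all real
$a,a'$. Apply this with $a=y_j\xi_j$, where $|y_j|$ is maximal. On the set
$\Omega_T=\{\max_j|y_j|^\alpha>T\}$ we get
\[
\sup_{|\xi|\le1}|\Phi_\xi(y)|\le\eta\sum_j|y_j|^\alpha
+K'_\eta\sum_{j\ne l}|y_l|^\alpha\,1\{|y_j|^\alpha>T\},
\]
where $K'_\eta$ depends only on $\eta,\alpha,k$. Independence of the columns and Markov's
inequality give
\[
\E\int_{\Omega_T}\sup_{|\xi|\le1}|\Phi_\xi|\,d\mu_n\le\eta k+K'_\eta k^2/T .
\]
The same integral against $\mu$ tends to $0$ as $T\to\infty$, since $\mu$ has finite
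$\alpha$th moments. After multiplication by a continuous cutoff with compact support, the
$\Phi_\xi$ are uniformly bounded and equicontinuous, so their integrals converge
uniformly. This proves (\ref{eq:psi}). Pass to a further subsequence along which it holds
almost surely.

Moreover, $\psi(\xi)>0$ for $\xi\ne0$. If $\psi(\xi)=0$, then $y\cdot\xi=0$ for
$\mu$-almost all $y$. Reflection invariance gives $y_j\xi_j=0$ for each $j$. Then
$\xi_j\ne0$ would force $c_j=1$, and hence $\psi(\xi)>0$.

\paragraph{Step 3: Masking the bulk.}
Fix an integer $N$ and a number $L>0$. Take
\[
u^{(t)}=X^{(t)}+Ln^{1/\alpha}\sum_{l=1}^Ng_l\,e_{i_l}\in\mathbb{R}^n .
\]
Here $X^{(t)}$ has i.i.d.\ $S(\alpha,t)$ entries, the $g_l$ are standard normal, the $i_l$
are uniform on $\{1,\dots,n\}$, and all are independent. The spikes change
$\sum_i|u_i|^\alpha$ by $O(n)$ in probability, which is negligible against $n\log n$. So
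Lemma \ref{lem:test} applies.

Given the matrix, $n^{-1/\alpha}\sum_iu^{(t)}_ib_i$ has characteristic function
\[
e^{-t\psi_n(\xi)}\Big(\int e^{-L^2(y\cdot\xi)^2/2}\mu_n(dy)\Big)^N .
\]
By Step 2 and homogeneity, this almost surely converges pointwise, and for large $n$ it is
bounded by $e^{-c|\xi|^\alpha}$ for some random $c>0$. Fourier inversion and Scheff\'e's
lemma give convergence in total variation.

Given $\mu$, the limit is the law of a sum $Z_t+V_t+LY$ of three independent vectors:
\begin{itemize}
\item $Z_t$ has independent $S(\alpha,c_jt)$ coordinates;
\item $V_t$ has characteristic function $\exp(-t\int|y\cdot\xi|^\alpha\mu(dy))$, so it lies
in the linear span $\mathcal H$ of the support of $\mu$;
\item $Y=\sum_{l\le N}g_ly^{(l)}$, where the $y^{(l)}$ are i.i.d.\ from $\mu$.
\end{itemize}
For $t'=te^v$, the distance between the two limit laws is at most
\[
\TV(Z_t,Z_{t'})+\TV(V_t+LY,\,LY)+\TV(V_{t'}+LY,\,LY).
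\]
The first term is at most $1-O_k(v)$. If the $y^{(l)}$ span $\mathcal H$, then $Y$ is
conditionally a nondegenerate Gaussian vector on $\mathcal H$, and a shift by $V_t/L$ has
vanishing effect as $L\to\infty$. So the upper limit of each remaining term is at most the
probability that the $y^{(l)}$ fail to span $\mathcal H$. This tends to $0$ as
$N\to\infty$.

Insert these bounds in Lemma \ref{lem:test}, using bounded convergence. Let $L\to\infty$,
$N\to\infty$, $m\to\infty$ and $v\downarrow h$, in this order. Since $O_k$ is continuous,
the theorem follows. $\Box$

\section{Proof of Lemma \ref{lem:harnack}}\label{app:harnack}

Deleting zero rows and dependent columns, we may assume that the rows $r_1,\dots,r_D$ of
$\bR$ are nonzero and span $\mathbb{R}^k$. We will construct, jointly with $x\sim P_t$, a
random variable $U$ such that
\begin{equation}\label{eq:score}
t\frac{d}{dt}P_t(F)=\E\big[U\,1\{x\in F\}\big]\qquad\text{for all Borel }F.
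\end{equation}
In law, $U$ will be a sum of $k$ independent copies of a centered variable $U_1$. The law
of $U_1$ will depend only on $\alpha$, with $\Var(U_1)\le J_\alpha$ and a finite moment
generating function near $0$.

\paragraph{Step 1: This suffices.}
For a large enough $K=K(\alpha)$, Taylor's theorem gives
\[
\log\E e^{\pm\lambda U}\le\frac{kJ_\alpha\lambda^2}{2(1-2K\lambda)},
\qquad 0<\lambda<\frac1{2K}.
\]
The laws $P_t$ are mutually absolutely continuous, so we may assume that $0<P_t(F)<1$ for
all $t$. Let $y=-\log P_t(F)$, viewed as a function of $\log t$. By (\ref{eq:score}) and
Jensen's inequality,
\[
|y'|=\big|\E[U\mid x\in F]\big|\le
\inf_\lambda\Big(\frac y\lambda+\frac{kJ_\alpha\lambda}{2(1-2K\lambda)}\Big)
=\sqrt{2kJ_\alpha y}+2Ky .
\]
Thus $|(\sqrt y)'|\le\sqrt{kJ_\alpha/2}+K\sqrt y$. Gronwall's inequality now proves the
lemma.

For $\alpha>1$ the construction is immediate. Given the mixing variables of Appendix
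\ref{app:upper}, $x$ is $t^{1/\alpha}$ times an invertible linear image of a standard
normal vector $N\in\mathbb{R}^k$. Take $U=(|N|^2-k)/\alpha$, which has variance
$2k/\alpha^2$. In the rest of the proof $\beta=\alpha/2\le1/2$.

\paragraph{Step 2: A point process whose law does not depend on the matrix.}
On $(0,\infty)$ define
\[
\nu(ds)=\frac{\beta\,s^{-1-\beta}}{\Gamma(1-\beta)}\,ds,\qquad
\gamma(dz)=\frac{z^{-\beta}e^{-z}}{\Gamma(1-\beta)}\,dz .
\]
Then $\gamma$ is a probability measure and $\int(1-e^{-qs})\nu(ds)=q^\beta$. Let $\Pi$ be a
Poisson process on $\{1,\dots,D\}\times(0,\infty)$, with intensity $t\nu$ on each
half-line. The matrix
\[
\bM=\sum_{(i,s)\in\Pi}s\,r_ir_i^\T
\]
is almost surely finite and positive definite. Given $\Pi$, let $Y\in\mathbb{C}^k$ have the
complex Gaussian density
\[
\phi_\bM(y)=\pi^{-k}(\det\bM)^{-1}\exp(-y^*\bM^{-1}y).
\]
The vector $x=2\,\mathrm{Re}\,Y$ has characteristic function
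$\E e^{-\xi^\T\bM\xi}=\exp(-t\sum_i|r_i^\T\xi|^\alpha)$, so $x\sim P_t$.

Put $\Xi=\bM^{-1}Y$ and $\tau=t\sum_i|r_i^\T\Xi|^\alpha$. For a point $e=(i,s)\in\Pi$, put
\[
z_e=s\,|r_i^\T\Xi|^2,\qquad \ell_e=s\,r_i^\T\bM^{-1}r_i .
\]
Then $\sum_ez_e=Y^*\bM^{-1}Y$ and $\sum_e\ell_e=k$.

Given $\Pi$, and independently of $Y$, choose a set
$\mathcal B=\{(i_1,s_1),\dots,(i_k,s_k)\}\subset\Pi$ with probability
\[
\det(r_{i_1},\dots,r_{i_k})^2\,s_1\cdots s_k\,/\det\bM .
\]
By the Cauchy-Binet formula these probabilities sum to $1$, and
\begin{equation}\label{eq:lev}
\Prb(e\in\mathcal B\mid\Pi,Y)=1-\frac{\det(\bM-s\,r_ir_i^\T)}{\det\bM}=\ell_e .
\end{equation}

\begin{lemma}\label{lem:universal}
The variable $\tau$ is Gamma distributed with shape $k$ and scale $1$. Given $\tau$, the
values $(z_e)_{e\in\mathcal B}$, in random order, are i.i.d.\ with law $\gamma$, and
$(z_e)_{e\notin\mathcal B}$ is an independent Poisson process with intensity
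$\tau\beta z^{-1}\gamma(dz)$.
\end{lemma}

\noindent\textbf{Proof:}
Given $\Pi$, the density of $\Xi$ is $\pi^{-k}(\det\bM)\,e^{-\xi^*\bM\xi}$. Its factor
$\det\bM$ cancels the denominator in the law of $\mathcal B$. This is the reason for using
complex Gaussians.

Write $q_i=|r_i^\T\xi|^2$, which is positive for almost all $\xi$. Order $\mathcal B$
randomly. By the multivariate Mecke formula \cite[Chapter 4]{LP}, the joint law of $\Xi$,
$\mathcal B$ and $\Pi'=\Pi\setminus\mathcal B$ is
\[
\frac{t^k}{\pi^kk!}\det(r_{i_1},\dots,r_{i_k})^2\,d\xi\
\prod_{l=1}^k\Big[s_le^{-s_lq_{i_l}}\nu(ds_l)\Big]\
\Big[\prod_{(i,s)\in\Pi'}e^{-sq_i}\ \mathcal P(d\Pi')\Big],
\]
where $\mathcal P$ is the law of $\Pi$.

The last bracket is $e^{-\tau}$ times the law of a Poisson process with intensity
$te^{-sq_i}\nu(ds)$ on the $i$th half-line. Its image under $z=sq_i$ has intensity
$\tau e^{-z}\nu(dz)=\tau\beta z^{-1}\gamma(dz)$. The same substitution turns
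$se^{-sq}\nu(ds)$ into $\beta q^{\beta-1}\gamma(dz)$. This proves the conditional
statements, even given $\Xi$.

It also shows that the density of $\Xi$ on $\mathbb{C}^k=\mathbb{R}^{2k}$ is $e^{-\tau}$
times a homogeneous function of degree $k(\alpha-2)$. Along each ray, $\tau=a\rho^\alpha$
for some $a>0$, and the radius $\rho$ has density proportional to
$\rho^{k\alpha-1}e^{-a\rho^\alpha}$. Hence $\tau$ is Gamma with shape $k$. $\Box$

\paragraph{Step 3: Two identities.}
The law of $t^{-1/\beta}\bM$ does not depend on $t$. Differentiating the conditional
Gaussian probability gives
\begin{equation}\label{eq:raw}
t\frac d{dt}P_t(F)=\E\Big[1\{x\in F\}\sum_e\frac{z_e-\ell_e}{\beta}\Big].
\end{equation}
The conditional derivative is bounded by $\sqrt k/\beta$, which justifies exchanging it
with the expectation. The sum in (\ref{eq:raw}) has variance $k/\beta^2$, which is too
large for small $\beta$. We reduce it by adding a term with conditional mean zero given
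$Y$. Let
\[
\chi(z)=-\frac1\beta\min\{1,z/\beta\}^\beta,\qquad
c=\frac{\beta^{-\beta}}{\Gamma(1-\beta)},
\]
\[
\Delta(z,\ell)=(z-\beta-\ell)\chi(z)+(1-2\ell)z\chi'(z).
\]
With $Q(z)=\chi(z)+1/\beta$, direct substitution gives
\begin{equation}\label{eq:g}
\frac{z-\ell}\beta+\Delta(z,\ell)=(1-\ell)g_0(z)+\ell g_1(z),
\end{equation}
where $g_0=g_1=1$ for $z>\beta$, and
\[
g_0(z)=zQ(z),\qquad g_1(z)=2+(z-1-2\beta)Q(z)\qquad\text{for }z<\beta .
\]
Here $0\le g_0(z)\le z/\beta$, and both $g_0$ and $g_1$ are bounded. Consequently
$\E\sum_e|\Delta(z_e,\ell_e)|<\infty$. We claim that
\begin{equation}\label{eq:null}
\E\Big[1\{x\in F\}\sum_e\Delta(z_e,\ell_e)\Big]=c\,\E\big[1\{x\in F\}\,\tau\big].
\end{equation}

By the Mecke formula and Fubini's theorem, the left side equals
\[
t\sum_i\E\int_{2\,\mathrm{Re}\,y\in F}\int_0^\infty
\Delta(z(s),\ell(s))\,\phi(s)\,\nu(ds)\,dy ,
\]
where $\phi(s)=\phi_{\bM+sr_ir_i^\T}(y)$, and $z(s),\ell(s)$ belong to the inserted point
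$(i,s)$. Put $\kappa=r_i^\T\bM^{-1}r_i$ and $q=|r_i^\T\bM^{-1}y|^2$. The rank-one update
formulas give
\[
\ell(s)=\frac{s\kappa}{1+s\kappa},\qquad z(s)=\frac{sq}{(1+s\kappa)^2},\qquad
\phi(s)=\frac{\phi_\bM(y)}{1+s\kappa}\exp\Big(\frac{sq}{1+s\kappa}\Big).
\]
Hence $sz'=(1-2\ell)z$ and $s\phi'=(z-\ell)\phi$. It follows that
\[
s^{-1-\beta}\Delta(z(s),\ell(s))\,\phi(s)=\frac d{ds}\Big[s^{-\beta}\chi(z(s))\,\phi(s)\Big]
\]
for all but finitely many $s$. The bracket is locally Lipschitz. It tends to $0$ as
$s\to\infty$, and to $-\beta^{-1-\beta}q^\beta\phi_\bM(y)$ as $s\to0$. So the inner
integral equals $c\,q^\beta\phi_\bM(y)$. Summing over $i$ proves (\ref{eq:null}).

By (\ref{eq:lev})--(\ref{eq:null}), the identity (\ref{eq:score}) holds with
\[
U=\sum_{e\in\mathcal B}g_1(z_e)+\sum_{e\notin\mathcal B}g_0(z_e)-c\,\tau .
\]
Taking $F=\mathbb{R}^k$ shows that $\E U=0$. By Lemma \ref{lem:universal}, $U$ is in law a
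sum of $k$ independent copies of
\[
U_1=g_1(\zeta)+\sum_{z\in\Pi_1}g_0(z)-c\,\tau_1 .
\]
Here $\tau_1$ is standard exponential, $\Pi_1$ given $\tau_1$ is Poisson with intensity
$\tau_1\beta z^{-1}\gamma(dz)$, and $\zeta\sim\gamma$ is independent of both. The bounds on
$g_0$ and $g_1$ show that $\E e^{\lambda U_1}<\infty$ for small $|\lambda|$.

\paragraph{Step 4: The variance.}
Conditioning on $\tau_1$ gives
\[
\Var(U_1)=\Var\,g_1(\zeta)+\beta\int\frac{g_0^2}z\,d\gamma
+\Big(\beta\int\frac{g_0}z\,d\gamma-c\Big)^2
=\int\Big(g_1^2+\frac{\beta g_0^2}{z}\Big)d\gamma ,
\]
where the second equality uses $\E U_1=0$. Therefore
\[
\Var(U_1)-1=\int_0^\beta\big(g_1^2+\beta zQ^2-1\big)\,d\gamma
+\beta\int_\beta^\infty\frac{d\gamma}{z}.
\]
In the first integral use $1-z\le e^{-z}\le1$ and substitute $z=\beta r$, so that
$Q=(1-r^\beta)/\beta$. In the second use $z^{-\beta}\le\beta^{-\beta}$. This yields
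\[
\Var(U_1)-1\le\frac{\beta^{1-\beta}}{\Gamma(1-\beta)}
\Big[\int_0^1\big(g_1^2+\beta^2rQ^2-1+\beta r\big)r^{-\beta}dr
+\int_\beta^\infty\frac{e^{-z}}zdz\Big].
\]
For $m\ge1$,
\[
\int_0^1Q\,r^{m-1-\beta}dr=\frac1{m(m-\beta)},\qquad
\int_0^1Q^2\,r^{m-1-\beta}dr=\frac2{m(m^2-\beta^2)} .
\]
Expanding $g_1=2-(1+2\beta)Q+\beta rQ$, we find that the first integral in the bracket
equals
\[
\frac1{1+\beta}+\frac{4\beta}{4-\beta^2}+\frac{2\beta^2}{3(9-\beta^2)} .
\]
This is convex on $[0,1/2]$ and below $5/4$ at both endpoints. The second integral is at
most $\log\frac1{2\beta}+\int_{1/2}^\infty e^{-z}z^{-1}dz$. The last term is below
$0.56<\log2$, so the second integral is at most $\log(1/\beta)$. Hence
$\Var(U_1)\le J_\alpha$. $\Box$

\paragraph{The bound $J_\alpha\le2$.}
Only $\alpha\le1$ needs checking. For $0.35\le\beta\le0.5$,
\[
\beta^{1-\beta}\Big(\frac54+\log\frac1\beta\Big)\le\sqrt\beta\Big(\frac54+\log\frac1\beta\Big)
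\le2e^{-3/8}<1.38<\Gamma(0.65)\le\Gamma(1-\beta).
\]
For $\beta\le0.35$, log-convexity gives $\Gamma(1-\beta)\ge e^{\gamma_0\beta}$, where
$\gamma_0$ is Euler's constant. Thus
$\beta^{-\beta}/\Gamma(1-\beta)\le\exp(e^{-1-\gamma_0})<1.23$. Also
$\beta(5/4+\log(1/\beta))<0.81$, and the product of the two bounds is below $1$.

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Use inputs with i.i.d.\ $S(\alpha,t)$ entries, and fix $\omega$ and $v>h$. Choose $F$ with
\[
1-\TV(P^\omega_t,P^\omega_{te^v})=P^\omega_t(F)+P^\omega_{te^v}(F^c).
\]
At the scale $te^{v/2}$, one of $F$ and $F^c$ has probability at least $1/2$. Apply Lemma
\ref{lem:harnack} to that set, with shift $-v/2$ for $F$ and $v/2$ for $F^c$. In either
case
\[
1-\TV(P^\omega_t,P^\omega_{te^v})\ \ge\
\exp\Big(-e^{Kv}\big(\sqrt{\log2}+v\sqrt{kJ_\alpha/8}\big)^2\Big).
\]
The right side does not depend on $\omega$, $t$ or $D$. Apply Lemma \ref{lem:test}, and
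let $m\to\infty$ and $v\downarrow h$. This proves the first inequality. The second follows
because $h=2\epsilon+O(\epsilon^3)$. $\Box$

\end{document}
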